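# Efficient Nonparametric Regression with Spatially Correlated Errors at Random Sites

Claude

*Autonomous unpublished manuscript*

**Summary.** Kernel methods for spatial trends usually respond to correlated errors by changing only the bandwidth. We determine how much information this discards when the errors are Gaussian and the sites are drawn from a density $f$. For an integrable correlation whose range is comparable to the spacing of the sites, the variance of local linear regression carries the known factor $1+f\rho_I$, where $\rho_I$ is the integrated correlation. We construct an estimator that uses no correlation model, has the same leading bias, and has a factor $V$ that is strictly smaller whenever the errors are correlated. If the correlation is valid in every dimension, or has a nugget and an integrable power-law bound, then $V$ cannot be improved, and it determines the exact asymptotic minimax risk over Sobolev balls away from the boundary. For correlations valid in every dimension, with any range, we also prove that the asymptotic maximal risk of local linear regression for the kernel-smoothed trend is at most twice that of any estimator, on any polynomially separated design with the same local density. For the planar exponential model at random sites, $(1+f\rho_I)/V$ is at most $6/5$. For hole-effect correlations it is unbounded.

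**Key words:** local linear regression; effective sample size; declustering; Pinsker constant; Poisson process.

## 1. Introduction

Environmental surveys rarely observe a region on a grid. Some sites lie close together and partly repeat one another's errors, while others are isolated. A kernel smoother makes no distinction between the two: sites at the same distance from the estimation point receive essentially the same weight.

Francisco-Fernández and Opsomer (2005) mapped lake chemistry with such a smoother, and allowed for correlation by correcting the criterion that selects its bandwidth matrix. Their method rests on the variance formula of Opsomer et al. (2001) and Liu (2001), in which correlation multiplies the usual variance by $1+f(x)\rho_I$. Later work removed the parametric correlation model from the selector (De Brabanter et al., 2018) and allowed slower decay (Liu and Kong, 2025). As in the time series literature (Altman, 1990; Hall et al., 1995), the goal throughout is the best bandwidth for an unchanged estimator.

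In this article, we ask how far that goal falls short of what the data allow. With independent errors, local linear regression is nearly minimax (Fan, 1993). On a regular grid, a continuous positive error spectrum leaves least squares asymptotically efficient for a polynomial trend (Grenander and Rosenblatt, 1957). Neither fact covers correlated errors at random sites.

Under the assumptions of Section 2, the answer has three parts. First, $1+f\rho_I$ is never the best factor when the errors are correlated, and a smaller factor $V$ can be attained without knowing the correlation. Second, for two broad classes of correlation functions, $V$ is optimal among all estimators, including those that know the correlation. Third, for correlations valid in every dimension the loss is at most a factor of two. This last bound survives long-range dependence and even a rearrangement of the sites. It gives a quantitative justification for adjusting only the bandwidth, and we show that no such bound holds for all correlations.

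Several lines of work are related. Lahiri and Mukherjee (2004) derived limit variances for unweighted estimators under random spatial designs. Wang (2003) and Xiao et al. (2003) improved kernel regression by exploiting correlation, and Yang (2001) found minimax rates under dependence. In those three papers the dependence follows a subject or time index, not the distance between covariate values. Exact minimax constants for independent errors go back to Pinsker (1980) and Efromovich and Pinsker (1996). We know of no earlier efficiency bound or exact minimax constant for the present model.

We also borrow several ideas. Downweighting clustered sites is called declustering in geostatistics (Journel, 1983). For a correlation matrix $R$, the number $1^TR^{-1}1$ is the effective sample size of Vallejos and Osorio (2014) and, for the exponential model, the magnitude studied by Leinster and Willerton (2013). Our definition of $V$ is modeled on the variational formulas of stochastic homogenization (Papanicolaou and Varadhan, 1981). The factor two comes from localizing a matrix inequality of Vybíral (2020), which has been applied to quadrature by Hinrichs et al. (2021). Asao and Gomi (2025) give a related bound for magnitude.

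Section 2 describes the model and the estimator. Section 3 gives the efficiency bound and the minimax risk, and Section 4 bounds the loss of local linear regression. Section 5 treats the exponential model. All proofs are collected in the Appendix.

## 2. Smoothing with Weights Adapted to the Sites

### 2.1 *Review of the Model and of Local Linear Regression*

We observe

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

at sites $X_i\in\mathbb R^D$. Given the sites, the errors are centered Gaussian with covariance matrix $\sigma^2R$, where $R_{il}=\rho_n(X_i-X_l)$.

Let $\mathcal G$ be the class of correlation functions

$$\rho(u)=\int_{[0,\infty]}e^{-t|u|^2}F(dt),\tag{1}$$

where $F$ is a probability measure and $t=\infty$ stands for the nugget $1\{u=0\}$. These are the isotropic correlations valid in every dimension (Schoenberg, 1938). They include the exponential, Matérn, Gaussian and rational quadratic models and their mixtures.

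Each Result says which of the following assumptions it needs.

- *A1.* The sites are independent, with a bounded density $f$ supported in a compact set $\Omega$. The estimation point $x$ lies in a closed cube $\Omega_0$, and $f$ is positive and Lipschitz on a neighborhood of $\Omega_0$.

- *A2.* The kernel $K$ is even, Lipschitz and supported in the unit ball $\mathbb B$. For a fixed $p\ge1$, $\int KP=P(0)$ for every polynomial $P$ of degree at most $p$.

- *A3.* The bandwidth matrix $H$ is symmetric positive definite, with a bounded ratio of eigenvalues. For some $\kappa_0>0$, the number $h=|H|^{1/D}$ satisfies $h\le n^{-\kappa_0}$ and $nh^D\ge n^{\kappa_0}$.

- *A4.* $\rho_n(u)=\rho(n^{1/D}u)$ for a fixed correlation function $\rho=\rho_c+\tau1_{\{0\}}$, where $\tau\ge0$ and $\rho_c$ is continuous, positive definite and integrable. We write $\rho_I=\int\rho$.

- *A5.* Either $\rho\in\mathcal G$, or $\tau>0$ and $|\rho(u)|\le C(1+|u|)^{-D-\epsilon}$ for some $C,\epsilon>0$.

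Assumption A4 puts the correlation range on the scale of the distance between neighboring sites. Define

$$\theta(m)=\int K(u)\,m(x+Hu)\,du,$$

$$A_n=\iint K(u)K(u')\rho_n\{H(u-u')\}\,du\,du',\qquad B_n=\frac{\|K\|_2^2}{n|H|f(x)},$$

and $v_n=A_n+B_n$. For $K\ge0$, the local linear estimator $\hat m(x)$ has leading bias $\theta(m)-m(x)$ and leading variance $\sigma^2v_n$. Under A4, $A_n/B_n\to f(x)\rho_I$, so this variance is

$$\sigma^2B_n\{1+f(x)\rho_I+o(1)\}.\tag{2}$$

To compare estimators at equal smoothing bias, we measure their error about $\theta(m)$. Let $\mathcal M_c$ consist of the twice differentiable functions with $|m|\le c$ and Hessian norm at most $c\,h^{-2}v_n^{1/2}$. When squared bias and variance are balanced, this Hessian bound is of constant order. The maximal risk of an estimator $T$ is

$$\mathrm{MR}_c(T)=\sup_{m\in\mathcal M_c}\mathrm E\{T-\theta(m)\}^2 .$$

Result 3 treats the error about $m$ itself. Risks average over both sites and errors. To keep them finite, our explicit estimators, including $\hat m$, are truncated to $[-n,n]$ and set to zero when their least squares problem is singular.

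### 2.2 *Weight Selection*

After magnification by $n^{1/D}$, the sites near $x$ resemble a Poisson process $\eta$ of intensity $\lambda=f(x)$. Let $\mathrm E^0$ denote expectation for this process with a point added at the origin.

A *rule* is a bounded measurable function $w$ of the configuration within some finite distance of the origin. It gives the site $y\in\eta$ the weight $w_y=w(\eta-y)$, which may be negative. Put

$$\mathcal E(w)=\mathrm E^0\sum_{y\in\eta}w_0w_y\rho(y),\qquad V(\lambda)=\inf\{\mathcal E(w):\ w\text{ a rule},\ \mathrm E^0w=1\}.\tag{3}$$

The rule $w\equiv1$ gives the factor $1+\lambda\rho_I$ in (2).

We learn a good rule from pilot residuals. Let $\psi_1,\psi_2,\dots$ list the indicators of all events that prescribe the numbers of points in finitely many dyadic cubes. Order them so that $\psi_j$ depends only on points within distance $j$ of the origin. Let $\psi_{ji}$ be the value of $\psi_j$ at the configuration $\{n^{1/D}(X_l-X_i):l\le n\}$, and let $J=\lceil\log n\rceil$.

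Write $u_i=H^{-1}(X_i-x)$. The *window* consists of the $N$ sites with $u_i\in\mathbb B$, and the sums over sites below are restricted to it. Fit a polynomial $\hat P(u)$ of degree $p$ in the window by ordinary least squares, and call the residuals $\hat\varepsilon_i$. With $\bar\psi_j$ the window average of $\psi_{ji}$, set

$$w_i(\beta)=1+\sum_{j=1}^J\beta_j(\psi_{ji}-\bar\psi_j),$$

$$\hat Q(\beta)=\frac1N\sum_{i,l}w_i(\beta)w_l(\beta)\,\hat\varepsilon_i\hat\varepsilon_l\,1\{n^{1/D}|X_i-X_l|\le2J\}.$$

Let $\hat\beta$ minimize $\hat Q(\beta)+|\beta|^2/J$ over $|\beta|\le J$. The proposed estimator is

$$\tilde m(x)=\hat P(0)+\frac{|\mathbb B|}{N}\sum_i w_i(\hat\beta)K(u_i)\hat\varepsilon_i.\tag{4}$$

Given $H$, it requires no knowledge of $f$, $\sigma$ or $\rho$.

**Result 1.** *Assume A1–A4. For every $c>0$,*

$$\mathrm{MR}_c\{\tilde m(x)\}=\sigma^2B_n\{V(f(x))+o(1)\}.$$

*Uniformly over $\mathcal M_c$, $\mathrm E\tilde m(x)=\theta(m)+o(B_n^{1/2})$ and $\hat Q(\hat\beta)\to\sigma^2V(f(x))$ in probability.*

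Thus (4) has the asymptotic mean squared error of local linear regression with $V$ in place of $1+f\rho_I$. The minimized criterion consistently estimates the variance constant that a plug-in bandwidth would need.

## 3. Efficiency Bound and Minimax Risk

Definition (3) allows only bounded weights that depend on nearby sites. Generalized least squares uses every site, and without a nugget its weights can be extremely large. The next Result shows that neither this freedom nor nonlinearity brings any further gain.

**Result 2.** *Assume A1–A5. Then*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_T\frac{\mathrm{MR}_c(T)}{\sigma^2B_n}=V(f(x)),$$

*where the infimum is over all estimators, which may depend on $f$, $\sigma$ and $\rho$.*

The same factor governs estimation of the trend itself. Fix an integer $s>D/2$ and $L>0$. With $\mathcal F$ the Fourier transform, let $|m|_s^2=(2\pi)^{-D}\int|\xi|^{2s}|\mathcal Fm|^2$, and define

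$$\mathcal S=\{m\in W^{s,2}(\mathbb R^D):\ |m|_s^2\le L,\ \|m\|_\infty\le1\},$$

$$k_j=(2\pi)^{-D}\int(1-|\xi|^s)_+^j\,d\xi,\qquad \bar V=\int_{\Omega_0}\frac{V(f(x))}{f(x)}\,dx .$$

**Result 3.** *Assume A1, A4 and A5. Then, with the infimum over all estimators,*

$$\inf_T\sup_{m\in\mathcal S}\mathrm E\int_{\Omega_0}(T-m)^2=\{1+o(1)\}\min_{h>0}\Big(Lh^{2s}+\frac{k_2\sigma^2\bar V}{nh^D}\Big).\tag{5}$$

*For every $\epsilon>0$, estimator (4) with a suitable kernel and deterministic bandwidth asymptotically comes within a factor $1+\epsilon$ of (5).*

Independent errors have $V=1$, and (5) is then Pinsker's formula. In this sense, each correlated observation near $x$ is worth exactly $1/V(f(x))$ independent ones.

## 4. The Loss of Local Linear Regression

**Result 4.** *Let $\rho$ be as in A4 and let $\lambda>0$.*

*(a) $\lambda\rho_I\le V(\lambda)\le1+\lambda\rho_I$, and the second inequality is strict unless $\rho_c\equiv0$.*

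*(b) If $\rho\in\mathcal G$, then $V(\lambda)\ge\max(1,\lambda\rho_I)\ge(1+\lambda\rho_I)/2$.*

*(c) If $\tau=0$, then $V(\lambda)-\lambda\rho_I\to0$ as $\lambda\to\infty$.*

By (a), estimator (4) improves on (2) for every nontrivial correlation. Part (c) shows that the improvement has no universal bound. For instance, the hole-effect correlation $(1-2|u|^2/D)e^{-|u|^2}$ has $\rho_I=0$, so that $(1+\lambda\rho_I)/V(\lambda)\to\infty$.

The bound in (b) holds well beyond A4. Call a design *comparable* if its $n$ sites lie in $\Omega$, are chosen independently of the errors, and satisfy two conditions:

- For some fixed $b$, the sites are at least $n^{-b}$ apart with probability tending to one.
- For each fixed cube $C$, $\#\{i:u_i\in C\}\le\{1+o_p(1)\}\,n|H|f(x)|C|$.

The random design of A1 is comparable. So are the usual regular grids with the same density near $x$.

**Result 5.** *Assume A1–A3 with $K\ge0$. Let $\rho_n$ be any sequence in $\mathcal G$, with no condition on its range or integrability.*

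*(a) On the random design, $\mathrm{MR}_c\{\hat m(x)\}=\{1+o(1)\}\sigma^2(A_n+B_n)$ for every $c$.*

*(b) On every comparable design,*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_T\frac{\mathrm{MR}_c(T)}{\sigma^2\max(A_n,B_n)}\ge1 .$$

Hence knowing the correlation, choosing the best estimator and rearranging the sites can together at most halve the asymptotic risk.

The constant 2 is not far from the best possible. Take $\rho_n(u)=\exp[-\pi\{nf(x)\}^{2/D}|u|^2]$, so that $A_n\sim B_n$. On a square grid, local linear regression has asymptotic risk $\sigma^2B_n(\sum_{k\in\mathbb Z}e^{-\pi k^2})^D$. This improves on (a) by a factor of about 1.84 when $D=1$ and 1.69 when $D=2$.

## 5. Example

The exponential model is the one fitted by Francisco-Fernández and Opsomer (2005). For it we can say considerably more.

**Result 6.** *Let $\rho(u)=e^{-\alpha|u|}$.*

*(a) If $D=1$, then $V(\lambda)=1/\mathrm E\tanh(\alpha G/2)$, where $G$ is exponential with mean $1/\lambda$.*

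*(b) If $D=2$, then $V(\lambda)\ge\lambda\rho_I+e^{-\lambda\rho_I/3}\ge\tfrac56(1+\lambda\rho_I)$.*

On the line with $\lambda=\alpha$, the factor 3 in (2) falls to $1/(2\log2-1)\approx2.59$. In the plane, under A4, local linear regression has variance efficiency at least $5/6$ for every $\alpha$ and every sampling density. Since $\mathcal E$ is linear in $\rho$, the bound $5/6$ also holds for integrable mixtures of exponential models, with or without a nugget.

## 6. Conclusion

At random sites, correlation changes the best weights as well as the best bandwidth. Under A1–A5 the best variance factor is $V$, and it can be attained without a correlation model. Within $\mathcal G$ the available gain is bounded, and for the planar exponential model it is modest. With a hole effect it can be arbitrarily large.

Our results are asymptotic and concern Gaussian errors, interior points and deterministic bandwidths. We have not studied (4) numerically, and we have not determined the best constant in Result 5.

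## A. Proofs

An event is *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$. The letter $\gamma$ denotes a small positive constant and $\ell_n$ a power of $\log n$. Both may change from line to line. Error terms are uniform in $x\in\Omega_0$. Estimator (4) is truncated and the trends are bounded, so complements of overwhelming events can be ignored.

We use Mecke's formula, $\mathrm E\sum_{y\in\eta}\Psi(y,\eta)=\lambda\int\mathrm E\Psi(y,\eta\cup\{y\})\,dy$ (Last and Penrose, 2018). With dominated convergence it gives, as the cube $C$ grows,

$$\mathcal E(w)=\lim\frac1{\lambda|C|}\mathrm E\sum_{y,y'\in\eta\cap C}w_yw_{y'}\rho(y-y').\tag{6}$$

So $\mathcal E$ is a nonnegative quadratic form. Its symmetric bilinear form is $\mathrm E^0(w'\,\mathsf Rw)$, where $\mathsf Rw=\sum_{y\in\eta}\rho(y)w_y$. It is continuous under bounded almost sure convergence. If $\rho=\varphi*\varphi$ with $\varphi\in L^1\cap L^2$ even, Mecke's formula also gives

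$$\lambda\mathcal E(w)=\mathrm E\Big\{\sum_{y\in\eta}w_y\varphi(y)\Big\}^2.\tag{7}$$

**Proof of Result 1:** Let $\Delta_x(m)$ be the uniform distance on $\mathbb B$ from $m(x+H\cdot)$ to the polynomials of degree $p$. Let $\lambda=f(x)$. We prove that, for $|m|\le c$ and $\Delta_x(m)=O(n^{-\gamma})$,

$$\tilde m(x)=\theta(m)+Z+r,\qquad(\mathrm Er^2)^{1/2}=O(n^{-\gamma})\{B_n^{1/2}+\Delta_x(m)\}.\tag{8}$$

Here $\mathrm EZ=0$ and $\mathrm EZ^2=\sigma^2B_n\{V_n(\lambda)+o(1)\}$, where $V_n(\lambda)\le1+\lambda\rho_I$ and $V_n(\lambda)\to V(\lambda)$ for each $\lambda$. Since $\Delta_x(m)=O(B_n^{1/2})$ on $\mathcal M_c$, this gives the claims about $\tilde m$.

*Step 1: the design.* By Bernstein's inequality, with overwhelming probability every cube of side $n^{-1/D}$ contains at most $\ell_n$ sites and every row of $R$ has absolute sum at most $\ell_n$. In particular $\|R\|\le\ell_n$.

Let $\Psi$ depend on the points within distance $3J$ of the origin and be bounded by their number. Let $\Psi_i$ be its value at site $i$. For any bounded $k$, with overwhelming probability,

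$$\frac1{n|H|\lambda}\sum_{u_i\in\mathbb B}\Psi_i\,k(u_i)=\mathrm E^0\Psi\int_{\mathbb B}k+O(n^{-\gamma})\|k\|_\infty.\tag{9}$$

To see this, couple the sites with $|u_i|\le2$ to a homogeneous Poisson process of intensity $n\lambda$. By A1 and A3, this can be done so that, with overwhelming probability, the two differ in a fraction $O(n^{-\gamma})$ of their points. Each discrepancy changes at most $\ell_n$ terms. For the Poisson process, the mean is given exactly by Mecke's formula. Split its sum over cubes of side $7Jn^{-1/D}$. The cubes fall into $2^D$ classes, within each of which the partial sums are independent. Truncation at $\ell_n\|k\|_\infty$ and Hoeffding's inequality give (9).

Steps 2 and 3 are conditional on a design for which the required instances of these bounds hold. In particular, $N/|\mathbb B|=n|H|\lambda\{1+O(n^{-\gamma})\}$ and $\bar\psi_j=\mathrm E^0\psi_j+O(n^{-\gamma})$.

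*Step 2: the selected rule.* Let $w_\beta=1+\sum_j\beta_j(\psi_j-\mathrm E^0\psi_j)$. Weights at points more than $2J$ apart are independent with mean one. Hence

$$Q(\beta):=\sigma^2\mathrm E^0\sum_{|y|\le2J}(w_\beta)_0(w_\beta)_y\rho(y)=\sigma^2\Big\{\mathcal E(w_\beta)-\lambda\int_{|y|>2J}\rho\Big\}.$$

Put $\psi_0=1$. Then $\hat Q(\beta)$ is a linear combination, with coefficients at most $\ell_n$, of the $(J+1)^2$ forms

$$N^{-1}\sum_{i,l}\psi_{ji}\psi_{kl}\,\hat\varepsilon_i\hat\varepsilon_l\,1\{n^{1/D}|X_i-X_l|\le2J\}.$$

Each has a matrix of norm at most $\ell_n/N$. In the window, $\mathrm E|\hat\varepsilon-\varepsilon|^2\le2N\Delta_x(m)^2+\ell_n$. Replacing $\hat\varepsilon$ by $\varepsilon$ therefore costs $O(n^{-\gamma})$ in $L^1$. The resulting Gaussian form has variance at most $\ell_n/N$. Its mean is evaluated by (9), since only a fraction $O(n^{-\gamma})$ of the sites lie within $2Jn^{-1/D}$ of the edge of the window. Thus

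$$\mathrm E\sup_{|\beta|\le J}|\hat Q(\beta)-Q(\beta)|=O(n^{-\gamma}).$$

Let $\beta_n$ minimize $Q(\beta)+|\beta|^2/J$ on $|\beta|\le J$. Since $Q$ is convex, $|\hat\beta-\beta_n|^2\le2J\sup|\hat Q-Q|$, and so $\mathrm E|\hat\beta-\beta_n|^2=O(n^{-\gamma})$.

Set $V_n(\lambda)=\mathcal E(w_{\beta_n})$. Comparison with $\beta=0$ gives $V\le V_n\le1+\lambda\rho_I$. By martingale convergence, every rule is a bounded almost sure limit of finite combinations of the $\psi_j$. Comparison with a fixed such combination gives $V_n\to V$. It follows also that $\hat Q(\hat\beta)\to\sigma^2V$ in probability.

*Step 3: the remainder.* Adding a polynomial of degree $p$ to $m$ shifts $\theta(m)$ and the untruncated estimator equally. We may therefore assume $|m|\le\Delta_x(m)$ in the window. By (9), simultaneously for all $|\beta|\le J$,

$$\frac{|\mathbb B|}N\sum_iw_i(\beta)K(u_i)k(u_i)=\int Kk+O(n^{-\gamma})\sup_{\mathbb B}|k|,$$

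when $k$ is $m(x+H\cdot)$ or a polynomial of degree $p$. Also, $\sup_{\mathbb B}|\hat P|$ has $L^2$ norm at most $C\Delta_x(m)+\ell_nB_n^{1/2}$. Up to an error allowed in (8), $\tilde m(x)-\theta(m)$ therefore equals $|\mathbb B|N^{-1}\sum_iw_i(\hat\beta)K(u_i)\varepsilon_i$.

This is a combination of the $J+1$ Gaussian variables $(n|H|\lambda)^{-1}\sum_i\psi_{ji}K(u_i)\varepsilon_i$, each with variance at most $\ell_nB_n$. Its coefficients are at most $\ell_n$. They differ from those of $w=w_{\beta_n}$ by $O(n^{-\gamma})$ in $L^2$, and hence in $L^4$. The Cauchy–Schwarz inequality gives (8) with

$$Z=(n|H|\lambda)^{-1}\sum_iw_iK(u_i)\varepsilon_i,$$

where $w_i$ is now the weight that the deterministic rule $w$ gives site $i$.

*Step 4: the variance.* Let $W(y)$ be the mean of $w_0w_y$ for the Poisson process with points added at $0$ and $y$. Then $\mathcal E(w)=\mathrm E^0w^2+\lambda\int W\rho$, and $W(y)=1$ for $|y|>2J$.

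Given one or two sites in the window, their rescaled $J$-neighborhoods are within $O(n^{-\gamma})$ of Poisson in total variation. Hence

$$\mathrm E(w_iw_l\mid X_i,X_l)=W\{n^{1/D}(X_l-X_i)\}+O(n^{-\gamma})\qquad(i\ne l),$$

and $\mathrm E(w_i^2\mid X_i)=\mathrm E^0w^2+O(n^{-\gamma})$. Write $W=1+(W-1)$. The constant contributes $A_n+o(B_n)$ to $\mathrm EZ^2/\sigma^2$. Since $K$ is Lipschitz, the other terms contribute $B_n\{\mathrm E^0w^2+\lambda\int(W-1)\rho+o(1)\}$. The total is $B_n\{\mathcal E(w)+o(1)\}$. ■

**Preparations for the lower bounds.** By rescaling the data and the radii of the classes, we may take $\sigma=1$.

We first show that a polynomially small nugget can be added at no cost. Choose $\chi\in C_c^\infty$ with $\sum_{k\in\mathbb Z^D}\chi(\cdot-k)^2=1$. Let $b$ be the separation exponent of the design, and put

$$\zeta(z)=n^{-q/2}\sum_kG_k\,\chi(n^{b+1}z-k).$$

The $G_k$ are independent standard normal variables, and the sum is over the terms whose support meets $\Omega$. At sites at least $n^{-b}$ apart, the values of $\zeta$ are independent $N(0,n^{-q})$ variables. For $q$ large enough, $\zeta$ and its derivatives up to any prescribed order are at most $1/n$ with overwhelming probability.

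Adding $\zeta$ to a prior on $m$ thus has a negligible effect on the target and on the smoothness constraints. On the separation event, it replaces $R$ by $R+n^{-q}I$. We fix such a $q$. For a function $g$ with vector of values $\mathbf g$ at the sites, define

$$a=(R+n^{-q}I)^{-1}\mathbf g,\qquad\mu=\sum_ia_i\delta_{X_i},$$

$$\mathcal I(g)=\int g\,d\mu=a^TRa+n^{-q}|a|^2.\tag{10}$$

Suppose $|g|\le C$ and the Hessian of $g$ has norm at most $Ch^{-2}$. Take $m=\vartheta g+\zeta$, with the cosine-squared prior for $\vartheta$ on $[-d,d]$, where $d$ is a small multiple of $c\,v_n^{1/2}$. Given separated sites, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\vartheta$ below by $1/\{\mathcal I(g)+\pi^2/d^2\}$. Estimators may be taken bounded, and the sites are separated with probability tending to one. Therefore

$$\inf_T\mathrm{MR}_c(T)\ge\mathrm E\frac{\theta(g)^2}{\mathcal I(g)+C'/(c^2v_n)}-o(v_n).\tag{11}$$

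To bound $\mathcal I(g)$ we must localize weights $a_i$ that may be very large. Let $\varphi_t(u)=(4t/\pi)^{D/4}e^{-2t|u|^2}$, so that $\varphi_t*\varphi_t=e^{-t|\cdot|^2}$.

**Lemma 1.** *Fix $g_0\in C_c^\infty$ and $\kappa>0$, and let $g=g_0\{\Lambda^{-1}(\cdot-z)\}$ with $\Lambda$ positive definite. Suppose that $\lambda_{\min}(\Lambda)\sqrt t\ge n^\kappa$ and $|t'/t-1|\le n^{-\kappa}$. Then, uniformly over these parameters and all measures $\mu=\sum_{i\le n}a_i\delta_{y_i}$,*

$$\|\varphi_t*(g\mu)-g\,(\varphi_{t'}*\mu)\|_2\le o(1)\,\|\varphi_{t'}*\mu\|_2+o(n^{-q})\,|a| .$$

*Proof.* Rescale so that $t=1$. Write $g(y)=\int e^{i\omega\cdot y}\nu(d\omega)$. The total variation of $\nu$ is bounded, and its part on $|\omega|>n^{-\kappa/2}$ is smaller than every power of $1/n$. That part is negligible, because for a single exponential the norm in question is at most $2\sqrt n|a|$.

For $g=e^{i\omega\cdot y}$, the norm equals

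$$(2\pi)^{-D/2}\big\|\{\mathcal F\varphi_1(\cdot+\omega)-\mathcal F\varphi_{t'}\}\,\mathcal F\mu\big\|_2 .$$

Let $|\omega|\le n^{-\kappa/2}$. On $|\xi|\le\log n$, the ratio of the two Gaussian transforms tends to one uniformly. On $|\xi|>\log n$, both have $L^2$ norm $O(e^{-\gamma\log^2n})$, while $|\mathcal F\mu|\le\sqrt n|a|$. Integrating over $|\nu|$ proves the lemma. ■

**Lemma 2.** *Assume A1 and A3–A5. Fix a nonzero $g_0\in C_c^\infty$, and let $g=g_0\{H^{-1}(\cdot-z)\}$. Uniformly over $x\in\Omega_0$ and $|z-x|\le Ch$, with $\lambda=f(x)$,*

$$\mathrm E\,\mathcal I(g)\le\{1+o(1)\}\,n|H|\lambda\|g_0\|_2^2/V(\lambda).$$

*Proof when $\rho\in\mathcal G$.* We average translates of the optimal weights $a$ to obtain a rule, and then apply definition (3).

Let $\epsilon_n=n^{-\gamma}$, with $\gamma$ so small that $f\le\lambda(1+\epsilon_n)$ on the support $S$ of $g$. Extend the sample to a Poisson number of sites with mean $n(1+\epsilon_n)$, and magnify space by $\{n(1+\epsilon_n)^2\}^{1/D}$. After adding independent points, the original sites in $S$ lie, on an overwhelming event, in a Poisson process $\eta$ of intensity $\lambda$. Set $a$, $\mu$ and $\mathcal I=\mathcal I(g)$ to zero off this event. This is harmless because $\mathcal I=O(n^{q+1})$.

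In the new coordinates, $\|g\|_2^2\sim n|H|\|g_0\|_2^2$. With $t'=t(1+\epsilon_n)^{-4/D}$,

$$a^TRa=\int_{(0,\infty)}\|\varphi_{t'}*\mu\|_2^2\,F(dt)+\tau|a|^2.\tag{12}$$

The conditional mean of $g\mu$ given $\eta\cap S$ has the form $\bar\mu_\eta=\sum_{y\in\eta\cap S}e(y,\eta)\delta_y$. Here $e$ is bounded, depends on $\eta$ only through $\eta\cap S$, and vanishes for $y\notin S$. Consequently

$$w(\eta)=\int_Se(y,\eta+y)\,dy$$

is a rule. By Mecke's formula, $\lambda\mathrm E^0w=\mathrm E\mathcal I$. A change of variables gives

$$\sum_{y\in\eta}w_y\varphi_t(y)=\int(\varphi_t*\bar\mu_{\eta+u})(u)\,du .$$

Let $\mathcal E_t$ be the form (3) for the correlation $e^{-t|\cdot|^2}$. By (7), Minkowski's inequality, stationarity of $\eta$ and Jensen's inequality,

$$\{\lambda\mathcal E_t(w)\}^{1/2}\le\int\big[\mathrm E\{\varphi_t*(g\mu)(u)\}^2\big]^{1/2}du .$$

Fix $t_0>0$ and let $t\ge t_0$. Let $S^+$ consist of the points within distance $\operatorname{diam}S$ of $S$. Since $\operatorname{diam}S$ grows at least like a power of $n$, Gaussian decay makes the integral outside $S^+$ equal to $o(n^{-q})(\mathrm E|a|^2)^{1/2}$. On $S^+$, apply Lemma 1 and the Cauchy–Schwarz inequality, noting that $|S^+|\le C\|g\|_2^2$. With (10), this gives, uniformly in $t\ge t_0$,

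$$\lambda\mathcal E_t(w)\le\|g\|_2^2\big[\{1+o(1)\}\mathrm E\|\varphi_{t'}*\mu\|_2^2+o(1)\,\mathrm E\mathcal I\big].$$

For the nugget, the Cauchy–Schwarz inequality in the definition of $w$ gives $\lambda\mathrm E^0w^2\le\|g\|_2^2\,\mathrm E|a|^2$. Integrating and using (10) and (12),

$$\lambda\int_{[t_0,\infty]}\mathcal E_t(w)F(dt)\le\{1+o(1)\}\|g\|_2^2\,\mathrm E\mathcal I.\tag{13}$$

It remains to restore $t<t_0$. This is unnecessary for a pure nugget. Otherwise, fix $t_1>0$ with $F[t_1,\infty)>0$. For $t\le t''$, the function $(t''/t)^{D/2}e^{-t''|\cdot|^2}-e^{-t|\cdot|^2}$ has a nonnegative Fourier transform. By (6), $t^{D/2}\mathcal E_t(w)$ is therefore nondecreasing in $t$. It follows that $\mathcal E_{t_1}(w)\le C\mathcal E(w)$ and, for $t_0\le t_1$,

$$\int_{(0,t_0)}\mathcal E_t(w)F(dt)\le C\,\mathcal E(w)\int_{(0,t_0)}t^{-D/2}F(dt).$$

The last integral tends to zero with $t_0$, because $\rho$ is integrable. So we may replace the left side of (13) by $\lambda\mathcal E(w)$. Finally,

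$$\lambda\mathcal E(w)\ge\lambda V(\mathrm E^0w)^2=V(\mathrm E\mathcal I)^2/\lambda,$$

which gives the claim.

*Proof when $\tau>0$ and $\rho$ has the power-law bound.* We first show that the variables $\mathsf Rw$, for $w$ a rule, are dense in $L^2(\mathrm P^0)$.

If $v$ is orthogonal to them all, symmetry gives $\mathrm E^0(w\,\mathsf Rv)=0$ for every rule, where $\mathsf Rv$ converges absolutely in $L^1$. So $\mathsf Rv=0$ at every point of $\eta$. Mult this equation by $v_y$ and sum over $y\in\eta\cap C$, where $C=[-T,T]^D$ and $T$ is an integer. Positive definiteness of $\rho_c$ gives

$$\tau\sum_{y\in C}v_y^2\le\tfrac12\sum_{y\in C,\ y'\notin C}(v_y^2+v_{y'}^2)\,|\rho(y-y')|.$$

Almost surely, for some finite $M$, the unit lattice cube containing any $u$ holds at most $M\log(2+|u|)$ points. The right side is therefore at most a constant times $M\sum_yv_y^2\,\omega_T(y)$. Here $\omega_T(y)$ is the integral of $(1+|y-u|)^{-D-\epsilon}\log(2+|u|)$ over the $u$ on the other side of $\partial C$ from $y$. Since $\int\omega_T=o(T^D)$, the right side is $o_p(T^D)$. The ergodic theorem then gives $\mathrm E^0v^2=0$, which proves density.

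Given $\delta>0$, choose a rule with $\mathrm E^0(1-\mathsf Rw)^2<\delta$. By continuity in $\lambda$, finitely many rules serve all $x\in\Omega_0$. Let $d_i=w_ig(X_i)$. Since $R\succeq\tau I$,

$$\mathcal I(g)\le\mathbf g^TR^{-1}\mathbf g\le2d^T\mathbf g-d^TRd+|\mathbf g-Rd|^2/\tau .$$

Take expectations and divide by $n|H|\lambda\|g_0\|_2^2$. Condition on up to three sites as in Step 4 above, and use dominated convergence. Up to $o(1)$, the right side becomes

$$2\mathrm E^0w-\mathcal E(w)+\mathrm E^0(1-\mathsf Rw)^2/\tau\le1/V(\lambda)+\delta/\tau .$$

Let $\delta\to0$. ■

**Proof of Result 2:** Under A5, $V$ is bounded away from zero, by Result 4(b) or because $V\ge\tau$. Insert $g=g_0\{H^{-1}(\cdot-x)\}$ in (11), and use Jensen's inequality and Lemma 2. As $n\to\infty$ and then $c\to\infty$, the normalized risk is at least

$$V(f(x))\Big(\int Kg_0\Big)^2\Big/\big(\|K\|_2^2\|g_0\|_2^2\big).$$

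Let $g_0\to K$ in $L^2$. Result 1 gives the reverse inequality. ■

**Proof of Result 3:** Let $h$ be the minimizer in (5). Direct integration gives $k_1-k_2=Dk_2/(2s)$. Hence $Lh^{2s}=(k_1-k_2)\bar V/(nh^D)$, and the minimum equals $k_1\bar V/(nh^D)$.

*Upper bound.* Approximate $(1-|\xi|^s)_+$ from above, in $L^2$, by an even function in $C_c^\infty$ with values in $[0,1]$ that equals one near zero. Approximate its inverse transform, in the Schwartz topology, by an even $K\in C_c^\infty$ with the same moments of order less than $s$. We can thus arrange that

$$|1-\mathcal FK(\xi)|\le(1+\epsilon)|\xi|^s,\qquad\|K\|_2^2\le k_2+\epsilon .$$

Use (4) with this kernel, $H=hI$ and $p=\max(1,s-1)$. A simultaneous rescaling of $K$ and $H$ puts the support in $\mathbb B$.

By Plancherel's theorem, the integrated square of $\theta(m)-m(x)$ is at most $(1+\epsilon)^2Lh^{2s}$. The Sobolev and Poincaré inequalities give

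$$\Delta_x(m)^2\le Ch^{2s-D}\int_{|z-x|\le Ch}|\nabla^sm(z)|^2dz .$$

So $\Delta_x(m)=O(n^{-\gamma})$ and $\int\Delta_x(m)^2dx=O(h^{2s})$, uniformly over $\mathcal S$. By (8) and dominated convergence, the integrated risk is at most

$$\{1+o(1)\}\big\{(1+\epsilon)^2Lh^{2s}+(k_2+\epsilon)\bar V/(nh^D)\big\}.$$

*Lower bound.* Weyl's law (Agmon, 1965) states that the number of Dirichlet eigenvalues of $(-\Delta)^s$ on $(0,T)^D$ below $e$ is asymptotic to $(T/2\pi)^D|\{\xi:|\xi|^{2s}<e\}|$ as $T\to\infty$. Approximating the eigenfunctions gives finitely many orthonormal $g_k\in C_c^\infty((0,T)^D)$, with $\alpha_k=|g_k|_s\in(0,1)$, such that

$$T^{-D}\sum_k(1-\alpha_k)\to k_1,\qquad T^{-D}\sum_k\alpha_k(1-\alpha_k)\to k_1-k_2 .$$

Fix $\epsilon>0$ and then a large $T$. Tile all but a vanishing part of $\Omega_0$ by cubes $z_j+h(0,T)^D$. Let $b_j$ be the average of $V(f)/(nf)$ over cube $j$, so that $\sum_jb_j\sim\bar V/(nT^Dh^D)$. Put $g_{jk}=h^{-D/2}g_k\{(\cdot-z_j)/h\}$. Lemma 2, applied at a point of the cube where $V(f)/f$ is at least its average, gives $\mathrm E\mathcal I(g_{jk})\le\{1+o(1)\}/b_j$.

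Take the prior $m=\sum\vartheta_{jk}g_{jk}+\zeta$, with independent centered normal coefficients of variance $(1-\epsilon)b_j(1-\alpha_k)/\alpha_k$. Apart from $\zeta$,

$$\mathrm E|m|_s^2=(1-\epsilon)h^{-2s}\sum_jb_j\sum_k\alpha_k(1-\alpha_k)\le(1-\epsilon/2)L$$

for large $T$ and $n$. The cubes contribute independent subexponential terms of scale $O(h^D)$. By Bernstein's inequality and the Gaussian tail bound, $m\in\mathcal S$ with overwhelming probability.

Given separated sites and all the other coefficients, the posterior variance of $\vartheta_{jk}$ is $\{\mathcal I(g_{jk})+1/\operatorname{Var}\vartheta_{jk}\}^{-1}$. By the inequalities of Bessel and Jensen, the Bayes risk is at least

$$\{1-\epsilon-o(1)\}\sum_jb_j\sum_k(1-\alpha_k).$$

Letting $n\to\infty$, $T\to\infty$ and $\epsilon\to0$ gives the bound $\{1-o(1)\}k_1\bar V/(nh^D)$. ■

**Proof of Result 4:** (a) Apply Jensen's inequality to the $\rho_c$-energy of the random measure $\sum_{y\in\eta\cap C}w_y\delta_y$. By (6), this gives $\mathcal E(w)\ge\lambda\rho_I(\mathrm E^0w)^2$.

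The rule $w\equiv1$ gives the upper bound. If it were optimal, then $\mathrm E^0(\psi\,\mathsf R1)=0$ for every centered rule $\psi$, and $\mathsf R1$ would be constant. But its variance is $\lambda\int\rho_c^2$.

(b) For any $N$ points there are unit vectors $e_i$ with $\langle e_i,e_l\rangle=e^{-t|y_i-y_l|^2/2}$. The matrix $M=\sum_ia_ie_ie_i^T$ has rank at most $N$, so $(\operatorname{tr}M)^2\le N\operatorname{tr}M^2$. This is Vybíral's inequality,

$$\Big(\sum_ia_i\Big)^2\le N\sum_{i,l}a_ia_l\,e^{-t|y_i-y_l|^2}.\tag{14}$$

Integrate it over $F$ and apply it to $\eta\cap C$. The Cauchy–Schwarz inequality gives

$$(\lambda|C|\,\mathrm E^0w)^2\le\lambda|C|\;\mathrm E\sum_{y,y'\in\eta\cap C}w_yw_{y'}\rho(y-y').$$

By (6), $V\ge1$. Combine this with (a).

(c) Choose $r$ so that a ball of radius $r$ contains $k$ points on average. Let $\pi_z$ be the uniform probability measure on $\eta\cap B(z,r)$, or zero if this set is empty. The rule $w=\int_{|z|\le r}dz/\eta\{B(z,r)\}$ satisfies $\sum_yw_y\delta_y=\int\pi_z\,dz$. Writing $\langle\cdot,\cdot\rangle_\rho$ for the energy inner product of measures, we obtain

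$$\lambda\mathrm E^0w=1-e^{-k},\qquad\lambda\mathcal E(w)=\int\mathrm E\langle\pi_0,\pi_z\rangle_\rho\,dz .$$

The means of $\pi_0$ and $\pi_z$ contribute $(1-e^{-k})^2\rho_I$. The covariance term vanishes for $|z|>2r$. Otherwise it is at most

$$\mathrm E\|\pi_0-\delta_0\|_\rho^2\le e^{-k}+2\sup_{|u|\le r}\{1-\rho(u)\}.$$

Therefore

$$V(\lambda)-\lambda\rho_I\le\frac{2^Dk}{(1-e^{-k})^2}\Big[e^{-k}+2\sup_{|u|\le r}\{1-\rho(u)\}\Big].$$

Let $\lambda\to\infty$ and then $k\to\infty$. ■

**Proof of Result 5:** (a) By (9) with $\Psi=1$ and the symmetry of $K$, the local linear weights equal $\{1+O(n^{-\gamma})\}K(u_i)/\{n|H|f(x)\}$ with overwhelming probability. Since $K$ and $\rho_n$ are nonnegative, the mean conditional variance is $\{1+o(1)\}\sigma^2(A_n+B_n)$. The estimator reproduces affine functions. By (9), its conditional mean therefore differs from $\theta(m)$ by $O(n^{-\gamma}v_n^{1/2})$.

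(b) We choose $g$ in (11) according to which term is larger. Since $K\ge0$, Gaussian integration gives

$$A_n\asymp\int\min\{1,(th^2)^{-D/2}\}F_n(dt),\tag{15}$$

where $F_n$ is the mixing measure of $\rho_n$. For $k$ supported in $2\mathbb B$, it also gives

$$\sup_z\Big|\int k(u)\rho_n(z-Hu)\,du\Big|\le C\|k\|_\infty A_n.\tag{16}$$

*Case $A_n\ge B_n$.* Choose $k\in C_c^\infty(2\mathbb B)$ with $\|k-K\|_\infty\le\epsilon$, and put

$$g(z)=A_n^{-1}\int k(u)\rho_n(z-x-Hu)\,du .$$

By (16), $g$ is bounded, its Hessian is $O(h^{-2})$, and $\theta(g)=1+O(\epsilon)$. Let $\varepsilon_c$ be the continuous part of the error field. Then $\mathbf g$ is the covariance of the error vector with $A_n^{-1}\int k(u)\varepsilon_c(x+Hu)\,du$. So $\mathcal I(g)$ is at most the variance of this variable, which is $\{1+O(\epsilon)\}/A_n$. Now apply (11).

*Case $A_n<B_n$.* Fix $0<\kappa<\kappa_0/D$ and let $t_n=n^{2\kappa}/h^2$. By (15), $F_n[0,t_n)\le Cn^{\kappa D}B_n\to0$.

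Choose finitely many disjoint cubes $C_j$, smooth functions $0\le\chi_j\le1$ supported in them, and numbers $c_j$. Do so in such a way that $\sum c_j^2|C_j|$ and $\int K\sum c_j\chi_j$ are both within $\epsilon$ of $\|K\|_2^2$. Put

$$g_j=\chi_j\{H^{-1}(\cdot-x)\},\qquad g=\sum_jc_jg_j,\qquad M=\sum_jc_j^2\,\#\{i:u_i\in C_j\}.$$

Let $t_n\le t<\infty$. Apply (14) to each $g_j\mu$, then the Cauchy–Schwarz inequality, and then Lemma 1 with $t'=t$. Since $\sum g_j^2\le1$,

$$\mathcal I(g)^2\le M\sum_j\|\varphi_t*(g_j\mu)\|_2^2\le M\big[\{1+o(1)\}\|\varphi_t*\mu\|_2^2+n^{-q}|a|^2\big].$$

For $t=\infty$, the Cauchy–Schwarz inequality gives $\mathcal I(g)^2\le M|a|^2$. Integrating over $F_n$ on $[t_n,\infty]$ and using (10) yields $\mathcal I(g)\le\{1+o(1)\}M$. For a comparable design,

$$M\le\{1+o_p(1)\}\,n|H|f(x)(\|K\|_2^2+\epsilon).$$

Now apply (11). In both cases, let $n\to\infty$, then $c\to\infty$, and then $\epsilon\to0$. ■

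**Proof of Result 6:** (a) Let $G_-$ and $G_+$ be the gaps on either side of the origin. Following Leinster and Willerton (2013), put

$$w^*=\tfrac12\{\tanh(\alpha G_-/2)+\tanh(\alpha G_+/2)\}.$$

A gap $(y,y')$ to the right of the origin contributes $\tfrac12(e^{-\alpha y}-e^{-\alpha y'})$ to $\mathsf Rw^*$, and similarly on the left. The sums telescope, so $\mathsf Rw^*=1$.

The Cauchy–Schwarz inequality for $\mathcal E$ now gives $(\mathrm E^0w)^2\le\mathcal E(w)\,\mathrm E^0w^*$, with equality at $w^*$. Truncating the gaps approximates $w^*$ by rules. Hence $V=1/\mathrm E^0w^*$.

(b) Rescale so that $\alpha=1$. Then $\rho_I=2\pi$ and $\mathcal F\rho(\xi)=2\pi(1+|\xi|^2)^{-3/2}$. We have $\rho=\varphi*\varphi$, where $\varphi$ is a multiple of the Bessel kernel of order $3/2$. This kernel lies in $L^1\cap L^2$ and decays exponentially.

The stationary field

$$U(z)=e^{\lambda\rho_I}\prod_{y\in\eta}\{1-\rho(z-y)\}$$

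is continuous and vanishes on $\eta$. It has mean one and covariance $e^{\lambda\rho*\rho}-1$. Let $M$ be the integral of $1/\mathcal F\rho$ against its spectral measure; we show below that $M<\infty$.

Spectral filtering gives a centered stationary field $\Gamma$, determined by $\eta$, with variance $M$ and $\varphi*\Gamma=U-1$. Both sides are almost surely continuous, so the identity also holds at the sites. Mecke's formula then yields

$$\mathrm E\Big\{\Gamma(0)\sum_yw_y\varphi(y)\Big\}=\lambda\mathrm E^0[w\{U(0)-1\}]=-\lambda\mathrm E^0w .$$

For $\mathrm E^0w=1$, the Cauchy–Schwarz inequality and (7) give $\lambda^2\le M\{\lambda\mathcal E(w)-\lambda^2\rho_I\}$. Thus $V\ge\lambda\rho_I+\lambda/M$.

Let $S_j$ be the sum of $j$ independent vectors $\xi$ with density proportional to $(1+|\xi|^2)^{-3}$. Put $e_j=\mathrm E(1+|S_j|^2)^{3/2}$ and $r=\lambda\int\rho^2=\lambda\pi/2$. Expanding the covariance of $U$ gives

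$$M=\frac1{2\pi}\sum_{j\ge1}\frac{r^j}{j!}\,e_j .$$

Direct integration gives $e_1=4$, $\mathrm E|\xi|^2=1$ and $\mathrm E|\xi|^3=3\pi/4$. The Hessian of $|\cdot|^3$ at $a$ has norm $6|a|$, so

$$\tfrac12(|a+b|^3+|a-b|^3)\le|a|^3+3|a||b|^2+|b|^3.$$

Taking $a=(1,S_j)$ and $b=(0,\xi)$, we get

$$e_{j+1}-e_j\le3\sqrt{1+j}+3\pi/4\le4(j+4)/3\qquad(j\ge1).$$

By induction, $e_j\le4j(4/3)^{j-1}$. Hence $M\le(2r/\pi)e^{4r/3}=\lambda e^{\lambda\rho_I/3}$, which proves the first inequality. The second holds because the minimum of $z+6e^{-z/3}-5$ is $3\log2-2>0$. ■
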